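# SPLINE DENSITY ESTIMATION WITH FREE KNOTS AND FREE ORDERS: DIRECT AND INVERSE THEOREMS IN THE $L^1$-NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** From an i.i.d. sample on the real line we construct a piecewise polynomial density estimator which chooses its own knots and the order of each piece. For every density $f$ and every sample size $n$, its mean $L^1$-error is at most an absolute constant times
$$\inf\sum_I\Big(E_{r_I}(f;I)+\sqrt{r_I\,\mu(I)/n}\Big).$$
The infimum runs over all finite partitions into intervals $I$ and all orders $r_I$. Here $E_r(f;I)$ is the error of best $L^1(I)$-approximation by polynomials of order $r$, and $\mu(I)$ is the probability of $I$. There is no logarithmic factor and no assumption on smoothness, shape or tails. For $0<s<1/2$ the error is $O(n^{-s})$, in the mean or almost surely, if and only if an explicit $K$-functional of $f$ is $O(t^{2s})$. Under the smoothness and tail conditions of Ciesielski's theorem the estimator attains the minimax order, which is better than his by a power of $n$. No claim is made about computational efficiency.

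**1. Introduction.** Ciesielski [9] estimated a density $f$ on $\mathbb R$ by splines with equally spaced knots. His main result, Theorem 8.15, has a direct and an inverse part. Let $\omega_{r,1}$ be the $r$-th modulus of smoothness in $L^1$, and let $\phi_f(y)=\int_{|x|\ge y}f$. Suppose that $0<\alpha\le2$, $\delta>0$ and
$$\omega_{2,1}(f;h)=O(h^\alpha),\qquad \phi_f(y)=O(y^{-\delta}).\tag{1.1}$$
Then an estimator whose window and support are computed from $\alpha$ and $\delta$ has mean $L^1$-error
$$O\big(n^{-\alpha\delta/(\alpha+\delta+2\alpha\delta)}\big).\tag{1.2}$$
For $\alpha<2$ this order in turn implies (1.1).

We prove a direct and an inverse theorem for a single estimator $\hat f_n$ and for all densities. The direct theorem (Theorem 5.2) gives, with an absolute constant $C$,
$$\mathbf E\|f-\hat f_n\|_1\le C\inf\sum_I\Big(E_{r_I}(f;I)+\sqrt{r_I\,\mu(I)/n}\Big).\tag{1.3}$$
The inverse theorem (Theorem 6.3) identifies the densities estimated with order $n^{-s}$, for each $0<s<1/2$.

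Three further results describe the strength of (1.3).

- At each $f$ and $n$, the estimator is as good as the local linear spline estimators of any fixed order with the best knots, up to a factor depending on that order and a term of order $n^{-1/2}$ (Theorem 7.3).
- For pieces of order at least two, no estimator has a worst-case error smaller by more than an absolute factor, even if it is told the knots, the orders and the masses (Theorem 8.3).
- The exponent in (1.2) is improved for all $\alpha$ and $\delta$, neither has to be known, and the restriction $\alpha\le2$ disappears (Theorem 9.1).

The closest earlier result is due to Birgé [6], [7]. He proved (1.3), with all $r_I=1$, for the Grenander estimator of a decreasing density and then for unimodal densities. For arbitrary densities, the known log-free inequalities with free knots have the form
$$\mathbf E\|f-\tilde f_n\|_1\le C_1\|f-g\|_1+C_2\sqrt{kr/n},\tag{1.4}$$
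where $g$ has $k$ polynomial pieces of order $r$; see [8], [1], [17], [3]. They charge each piece the same amount, however small its mass. We show in Section 9 that, uniformly under (1.1), the right-hand side of (1.4) gives nothing better than (1.2).

Square roots of empirical masses on dyadic blocks of ranks are used as a penalty in [16], at the price of a logarithm. Logarithms are also lost in the comparison with ideal knots by Donoho and Johnstone [14], which concerns regression with quadratic loss. For kernel estimators, Devroye and Lugosi showed that one global window can be tuned to within a constant factor for all densities [11], whereas for positive kernels a window depending freely on the location cannot [12]. Orders of convergence on smoothness classes with tail conditions are known from [15], up to logarithms, and from [18]. We derive such orders in Section 9 for the comparison with (1.2); the new point is the inequality for each individual density.

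Our estimator is a penalized minimum distance estimator in the tradition of Yatracos [20]. Two facts lead to (1.3). The first is a bound for the empirical measure on all partitions at once, with no logarithm (Theorem 4.3). The second is a weighted count of the sign changes of a difference of two splines with unrelated knots and orders (Proposition 2.5).

**2. The splines with free knots and free orders.** Unless written otherwise, intervals have the form $[a,b)\cap\mathbb R$ with $-\infty\le a<b\le\infty$. A *partition* is a finite partition of $\mathbb R$ into intervals. We write $\mathcal P_r$ for the polynomials of order $r$, that is, of degree less than $r$, and $\mathcal P_0=\{0\}$. The letters $C,c$ denote positive constants, which are absolute unless a dependence is indicated. The relation $a\sim b$ means $ca\le b\le Ca$.

Fix a maximal order $R\in\{1,2,\dots,\infty\}$. Inequality (1.3) corresponds to $R=\infty$. The absolute constants do not depend on $R$.

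DEFINITION 2.1. A *spline* is a function
$$g=\sum_{I\in\Pi}(q_I)_+\mathbf 1_I,\qquad q_I\in\mathcal P_{r_I},$$
where $\Pi$ is a partition, the $r_I$ are integers with $0\le r_I\le R$, and $r_I=0$ for unbounded $I$. Adjacent intervals of order $0$ are always merged. The representation is regarded as part of $g$. The *dimension* and the *weight* of $g$ are
$$d(g)=\sum_I r_I,\qquad S(g)=\sum_I\Big(r_I\int_Ig\Big)^{1/2}.$$
If $\int g=1$, then $g$ is a *spline density*.

No continuity at the knots is required. For a spline density,
$$\#\Pi\le 3d(g),\qquad 1\le S(g)\le\sqrt{d(g)}.\tag{2.2}$$

For a nonzero polynomial $p$, let $V_p(x)$ be the number of sign changes in the sequence $p(x),p'(x),p''(x),\dots$, with zeros discarded. The Budan–Fourier theorem [4, Chapter 2] states that $p$ has at most $V_p(a)-V_p(b)$ zeros in $(a,b]$. In particular, $V_p$ is nonincreasing.

LEMMA 2.3. *Let $q\in\mathcal P_r$, let $J_1,\dots,J_m$ be disjoint bounded intervals, and let $q_i\in\mathcal P_{r_i}$. There are integers $v_i\ge0$ with $\sum v_i\le r$ such that $J_i$ can be cut into at most $1+2r_i+v_i$ intervals, on each of which $q-q_i$ does not change sign.*

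Proof. For $q=0$ take $v_i=0$. Otherwise write $J_i=[a_i,b_i)$ and put $v_i=V_q(a_i)-V_q(b_i)$. Then $\sum v_i\le\deg q$.

If $r_i>\deg q$, then $q-q_i\in\mathcal P_{r_i}$ and the claim is clear. If $r_i\le\deg q$, then $p=q^{(r_i)}=(q-q_i)^{(r_i)}$ is nonzero. Deleting the first $r_i$ terms of a sequence removes at most $r_i$ sign changes, so $V_q-r_i\le V_p\le V_q$. Hence $p$ has at most $v_i+r_i$ zeros in $(a_i,b_i)$. By Rolle's theorem, $q-q_i$ has at most $v_i+2r_i$ zeros there. ∎

Given a finite measure $\nu$ and $t>0$, put
$$w_k(J)=t\sqrt{k\,\nu(J)}+t^2k,\qquad A(g)=\sum_{I\in\Pi}w_{r_I+1}(I).$$
Clearly $w_{k+l}\le w_k+w_l$. By the Cauchy–Schwarz inequality,
$$\sum_iw_{k_i}(J_i)\le w_k(J)\quad\text{if the }J_i\subset J\text{ are disjoint and }\sum_i k_i\le k.\tag{2.4}$$

PROPOSITION 2.5. *For any two splines $g,g'$ there is a partition $\mathcal Q$ such that*
$$\|g-g'\|_1=\sum_{J\in\mathcal Q}\Big|\int_J(g-g')\Big|,\qquad \sum_{J\in\mathcal Q}w_1(J)\le3\big(A(g)+A(g')\big).$$

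Proof. Consider the nonempty intersections $L=I\cap I'$, where $I$ is an interval of $g$ and $I'$ is an interval of $g'$. Say that $L$ is of the first kind if it has the same left end as $I'$, and of the second kind otherwise. In the second case it has the same left end as $I$. Thus $L\mapsto I'$ is one-to-one on the first kind, and $L\mapsto I$ is one-to-one on the second.

Fix $I$. Apply Lemma 2.3 to $q_I$ and to the bounded $L\subset I$ of the first kind, with the corresponding polynomials $q_{I'}$. On an unbounded $L$ both splines vanish; there we make no cut and put $v_L=0$. Where $q_I-q_{I'}$ does not change sign, neither does $(q_I)_+-(q_{I'})_+$.

By (2.4), the pieces $J$ of $L$ satisfy
$$\sum_{J\subset L}w_1(J)\le w_{2(r_{I'}+1)+v_L}(L)\le2w_{r_{I'}+1}(I')+w_{v_L}(L),$$
and $\sum_{L\subset I}w_{v_L}(L)\le w_{r_I}(I)$. So the first kind contributes at most $2A(g')+A(g)$. The same argument with the roles exchanged bounds the second kind by $2A(g)+A(g')$. ∎

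**3. The approximation functional.** From now on $f$ is an arbitrary density, $\mu(I)=\int_If$, and
$$E_r(f;I)=\min_{q\in\mathcal P_r}\int_I|f-q|.$$
We have $E_r(f;I)\le\mu(I)$, with equality if $r=0$ or if $I$ is unbounded. For $0<t\le1$ define
$$K_R(f;t)=\inf_g\big\{\|f-g\|_1+tS(g)\big\},\qquad \operatorname{pen}(g)=tS(g)+t^2d(g),\tag{3.1}$$
where the infimum is over all splines. The functional $K_R$ is nondecreasing in $t$ and nonincreasing in $R$.

PROPOSITION 3.2. *The following statements hold.*

1° $t\le K_R(f;t)\le1$.

2° *There is a spline density $g$ with $\|f-g\|_1+\operatorname{pen}(g)\le24K_R(f;t)$.*

3° *For any finite or countable family of disjoint intervals of total mass one, and any integers $0\le r_I\le R$,*
$$K_R(f;t)\le\sum_I\min\Big\{\mu(I),\,E_{r_I}(f;I)+t\sqrt{2r_I\mu(I)}\Big\}.$$

Proof. Write $K=K_R(f;t)$. The choice $g=0$ gives $K\le 1$. If $\int g=a$, then $\|f-g\|_1+tS(g)\ge|1-a|+t\sqrt a\ge t$. This proves 1°.

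For 2°, take $g_0$ with $\|f-g_0\|_1+tS(g_0)\le\frac32K$, and let $m_I=\int_Ig_0$. Replace by zero, with order $0$, every piece for which $m_I<t^2r_I$. This adds at most $m_I\le t\sqrt{r_Im_I}$ to the error and removes $t\sqrt{r_Im_I}$ from $tS$. On the remaining pieces $t^2r_I\le t\sqrt{r_Im_I}$. The resulting spline $g_1$ therefore satisfies $\|f-g_1\|_1+\operatorname{pen}(g_1)\le3K$.

If $\int g_1\ge\frac12$, normalizing $g_1$ at most doubles this sum. Otherwise $K\ge\frac16$, and $g=\mathbf 1_{[0,1)}$ gives a sum of at most $4\le24K$.

For 3°, a best approximation $q$ on $I$ satisfies $\int_I|q|\le2\mu(I)$ and $|f-q_+|\le|f-q|$. On each of finitely many bounded intervals of the family use $q_+$ or $0$, according to which term of the minimum is smaller. Use $0$ elsewhere, and let the finite subfamily increase. ∎

In particular, for a finite order $r\ge1$,
$$K_r(f;t)\le\sum_I\Big(E_r(f;I)+\sqrt{2r}\,\min\{\mu(I),t\sqrt{\mu(I)}\}\Big).\tag{3.3}$$

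For a spline $g$, let $\Pi(g)$ be the partition obtained by cutting each $I$ with $q_I\ne0$ at the zeros of $q_I$.

LEMMA 3.4. *If $R=r<\infty$ and $g$ is a spline density, then*
$$\sum_{L\in\Pi(g)}\Big(E_r(f;L)+t\sqrt{\mu(L)}\Big)\le2\sqrt r\,\big(\|f-g\|_1+\operatorname{pen}(g)\big).$$

Proof. On each $L$ the function $g$ is a polynomial of order $r$, so $\sum E_r(f;L)\le\|f-g\|_1$. Each $I$ is cut into at most $r$ parts, so $\sum_{L\subset I}\sqrt{\mu(L)}\le\sqrt{r\mu(I)}$. Finally,
$$t\sqrt{\mu(I)}\le t\Big(\int_Ig\Big)^{1/2}+\int_I|f-g|+\frac{t^2}4 .$$
Sum over $I$ and use (2.2). ∎

For bounded orders the functional can be described without reference to splines. Put
$$\Omega_r(f;t)=\sup_{\mathcal Q}\sum_{J\in\mathcal Q}\min\big\{E_r(f;J),\,t\sqrt{\mu(J)}\big\},\tag{3.5}$$
where the supremum is over all partitions. By Whitney's theorem [10, Chapter 6], for bounded $J$ the number $E_r(f;J)$ is equivalent to the $r$-th $L^1$-modulus of smoothness of $f$ on $J$. Thus $\Omega_r$ combines smoothness and mass locally, whereas (1.1) restricts each of them globally.

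THEOREM 3.6. *For $1\le r<\infty$ we have $K_r(f;t)\sim t+\Omega_r(f;t)$, with constants depending on $r$ only.*

Proof. Take $g$ from Proposition 3.2, 2°, and any partition $\mathcal Q$. The intervals $J\in\mathcal Q$ contained in a given $L\in\Pi(g)$ contribute at most $E_r(f;L)$ to (3.5). Each $L$ meets at most two of the intervals $J$ which lie in no member of $\Pi(g)$. Since $\sqrt{\mu(J)}\le\sum_L\sqrt{\mu(J\cap L)}$, these intervals contribute at most $2t\sum_L\sqrt{\mu(L)}$. Lemma 3.4 and Proposition 3.2 give $t+\Omega_r\le C_rK_r$.

Conversely, choose a bounded interval $[a,b)$ of mass at least $1-t$, and put $x_0=a$. Given $x_i<b$, let $x_{i+1}$ be the largest $x\in(x_i,b]$ such that
$$E_r(f;[x_i,x))\le t\sqrt{\mu([x_i,x))}.$$
This inequality holds whenever $\mu([x_i,x))\le t^2$. Both sides are continuous for $x>x_i$; for the left side, note that locally in $x$ the best approximations stay in a compact subset of $\mathcal P_r$. Hence $x_{i+1}$ exists.

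If $x_{i+1}<b$, then equality holds at $x_{i+1}$ and $\mu([x_i,x_{i+1}))\ge t^2$. So $b$ is reached in finitely many steps, and
$$\sum_it\sqrt{\mu([x_i,x_{i+1}))}\le\Omega_r(f;t)+t.$$
Proposition 3.2, 3°, now gives $K_r\le t+(1+\sqrt{2r})(\Omega_r+t)$. ∎

**4. The empirical measure on arbitrary partitions.** Let $e_1,e_2,\dots$ be independent standard exponential variables. A *block* is a finite set of consecutive positive integers. We write $\xi(B)=\sum_{i\in B}(e_i-1)$.

LEMMA 4.1. *Let $M$ be a power of $2$. There is a random variable $W\ge0$ with $\mathbf Ee^{W/8}\le2$ such that every partition of $\{1,\dots,M\}$ into blocks $B_j$ satisfies*
$$\sum_j|\xi(B_j)|\le288\sum_j\sqrt{|B_j|}+\sqrt M\,W.$$

Proof. For a dyadic block $B\subset\{1,\dots,M\}$ let $Z_B=|\xi(B)|/\sqrt{|B|}$. Since $\mathbf Ee^{u(e_1-1)}\le e^{u^2}$ for $|u|\le\frac12$, we have $\mathbf Ee^{Z_B/2}\le2e^{1/4}<3$.

We use the recursion familiar from the pruning of dyadic trees (cf. [13]). If $B',B''$ are the halves of $B$, put
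$$W_B=\Big(Z_B-12+\frac{W_{B'}+W_{B''}}{\sqrt2}\Big)_+ .$$
For a singleton the fraction is omitted. The variables $W_{B'}$ and $W_{B''}$ are independent, and $1/\sqrt2<3/4$. Induction and Hölder's inequality give
$$\mathbf Ee^{W_B/8}\le1+e^{-3/2}\big(\mathbf Ee^{Z_B/2}\big)^{1/4}\big(\mathbf Ee^{W_{B'}/8}\,\mathbf Ee^{W_{B''}/8}\big)^{3/4}\le1+e^{-3/2}3^{1/4}4^{3/4}\le2.$$
Let $W=W_{\{1,\dots,M\}}$.

Split each $B_j$ into its maximal dyadic blocks; there are at most two of each length. Let $\mathcal L$ be the family of all the blocks so obtained. Then
$$\sigma_0:=\sum_{B\in\mathcal L}\sqrt{|B|}\le2(2+\sqrt2)\sum_j\sqrt{|B_j|}.$$
The dyadic blocks containing a member of $\mathcal L$ form a tree $\mathcal T$ with leaves $\mathcal L$, and both halves of every inner node belong to $\mathcal T$. Put $\sigma=\sum_{B\in\mathcal T}\sqrt{|B|}$. Summing over the halves of the inner nodes gives $\sigma-\sqrt M=\sqrt2(\sigma-\sigma_0)$. Hence
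$$\sigma\le(2+\sqrt2)\sigma_0\le24\sum_j\sqrt{|B_j|}.$$

Induction from the leaves to the root gives $\sum_{B\in\mathcal T}\sqrt{|B|}(Z_B-12)\le\sqrt M\,W$. Therefore
$$\sum_j|\xi(B_j)|\le\sum_{B\in\mathcal T}\sqrt{|B|}\,Z_B\le12\sigma+\sqrt M\,W.\qquad∎$$

Now let $X_1,X_2,\dots$ be i.i.d. with density $f$, and let $\mu_n$ be the empirical measure of $X_1,\dots,X_n$. When the sample size is $n$, the quantities $w_k$, $A$ and $\operatorname{pen}$ are taken with
$$t=n^{-1/2},\qquad\nu=\mu_n.$$
Put $\lambda=5000$. For $g\in L^1$ define
$$D_n(g)=\sup_{\mathcal Q}\Big(\sum_{J\in\mathcal Q}\Big|\mu_n(J)-\int_Jg\Big|-\lambda\sum_{J\in\mathcal Q}w_1(J)\Big)_+,\tag{4.2}$$
where the supremum is over all partitions. By left continuity in the cut points, rational cut points suffice, so $D_n(g)$ is measurable. Also $D_n(g)\le D_n(f)+\|f-g\|_1$.

THEOREM 4.3. *For every density $f$ and every $n$, the variable $\zeta_n=\sqrt n\,D_n(f)/72$ satisfies $\mathbf Ee^{\zeta_n}\le2$.*

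Proof. The order statistics determine the gaps $G_i=(X_{(i-1)},X_{(i)}]\cap\mathbb R$ for $1\le i\le n+1$, where $X_{(0)}=-\infty$ and $X_{(n+1)}=\infty$. The masses $\Delta_i=\mu(G_i)$ are uniform spacings. Let $\Gamma$ be an independent gamma variable with shape $n+1$. Then the $e_i=\Gamma\Delta_i$ are independent standard exponentials. Extend them by independent copies to $e_1,\dots,e_M$, where $M$ is the power of $2$ with $n<M\le2n$.

Let $J_1,\dots,J_k$ be a partition, listed from left to right. Put $N_j=n\mu_n(J_j)$, $s_0=0$, $s_j=N_1+\dots+N_j$, and
$$B_j=\{s_{j-1}+1,\dots,s_j\},\qquad H=\{s_1+1,\dots,s_k+1\}.$$
Then $n+1\in H$ and $|H|\le k$. Only the first element of $B_j$ can belong to $H$. If $i\in B_j\setminus H$, then $G_i$ contains no cut point, so $G_i\subset J_j$. It follows that
$$\sum_j\Big|\mu(J_j)-\sum_{i\in B_j}\Delta_i\Big|\le2\sum_{i\in H}\Delta_i.\tag{4.4}$$

Partition $\{1,\dots,M\}$ into the singletons of $H$, the blocks $B_j\setminus H$, and $\{n+2,\dots,M\}$, omitting empty sets. Let $Y$ be the sum of $|\xi(B)|$ over these blocks. By Lemma 4.1,
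$$Y\le288\Big(k+\sum_j\sqrt{N_j}+\sqrt{2n}\Big)+\sqrt{2n}\,W.$$
Moreover,
$$\sum_{i\in H}e_i\le k+Y,\qquad\sum_j|\xi(B_j)|\le Y,\qquad\sum_{i\le n+1}|n\Delta_i-e_i|=|n-\Gamma|\le1+Y.$$
Together with (4.4), these give
$$n\sum_j|\mu_n(J_j)-\mu(J_j)|\le2(k+Y)+Y+3(1+Y)\le5k+6Y.$$

Since $\sqrt n\le\sum_j\sqrt{N_j}$, the last expression is at most
$$\lambda\sum_j(\sqrt{N_j}+1)+9\sqrt n\,W.$$
But $\sqrt{N_j}+1=nw_1(J_j)$, and $W$ does not depend on the partition. Thus $D_n(f)\le9W/\sqrt n$, that is, $\zeta_n\le W/8$. ∎

**5. The estimator and the direct theorem.** Normalize all nonzero splines with rational knots and rational coefficients, and arrange the resulting densities in a fixed sequence $\mathcal S_0$.

DEFINITION 5.1. Put
$$H_n(g)=D_n(g)+6\lambda A(g)+\operatorname{pen}(g).$$
The estimator $\hat f_n$ is the first $g\in\mathcal S_0$ for which $H_n(g)\le\inf_{\mathcal S_0}H_n+t$.

The estimator is measurable and is a spline density. It depends only on the sample and on $R$.

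THEOREM 5.2. *Let $f$ be any density and let $n\ge1$. For every spline density $g$ and every $0<\varepsilon\le1$,*
$$\|f-\hat f_n\|_1+\operatorname{pen}(\hat f_n)\le(3+\varepsilon)\|f-g\|_1+C\Big(\frac{S(g)}{\sqrt n}+\frac{d(g)}{\varepsilon n}+\frac{\zeta_n}{\sqrt n}\Big).\tag{5.3}$$
*Consequently,*
$$\|f-\hat f_n\|_1+\operatorname{pen}(\hat f_n)\le C\big(K_R(f;n^{-1/2})+\zeta_nn^{-1/2}\big),\tag{5.4}$$
$$\mathbf E\|f-\hat f_n\|_1+\mathbf E\operatorname{pen}(\hat f_n)\le CK_R(f;n^{-1/2}).\tag{5.5}$$
*The constants are absolute. For $R=\infty$, inequality* (1.3) *holds.*

Proof. A small change of the knots and coefficients, followed by normalization, preserves $d(g)$ and changes $S(g)$ and $\|f-g\|_1$ arbitrarily little. It therefore suffices to prove (5.3) for $g\in\mathcal S_0$.

Apply Proposition 2.5 to $\hat f_n$ and $g$, and use the resulting partition in (4.2). This gives
$$\|\hat f_n-g\|_1\le D_n(\hat f_n)+D_n(g)+6\lambda\big(A(\hat f_n)+A(g)\big).$$
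By Definition 5.1,
$$\|f-\hat f_n\|_1+\operatorname{pen}(\hat f_n)\le\|f-g\|_1+H_n(\hat f_n)+H_n(g)\le\|f-g\|_1+2H_n(g)+t.\tag{5.6}$$

It remains to bound $A(g)$. Let $m_I=\int_Ig$, $\theta_I=|\mu_n(I)-m_I|$ and $\eta=\varepsilon/(12\lambda)$. Since $m_I=0$ when $r_I=0$,
$$t\sqrt{(r_I+1)\mu_n(I)}\le t\sqrt{2r_Im_I}+\frac{\eta\theta_I}2+\frac{t^2(r_I+1)}{2\eta}.$$
By (4.2), $\sum\theta_I\le D_n(g)+\lambda A(g)$. By (2.2), $\sum(r_I+1)\le4d(g)$. Sum over $I$, and move the term $\eta\lambda A(g)/2\le A(g)/2$ to the left. We obtain
$$A(g)\le3tS(g)+\eta D_n(g)+8t^2d(g)/\eta.$$
Hence
$$2H_n(g)\le(2+\varepsilon)D_n(g)+C\big(tS(g)+t^2d(g)/\varepsilon\big).$$
Insert this in (5.6), and use $D_n(g)\le\|f-g\|_1+72t\zeta_n$ and $S(g)\ge1$. This proves (5.3).

Proposition 3.2, 2°, gives (5.4). Theorem 4.3 and Proposition 3.2, 1°, give (5.5). Part 3° then gives (1.3). ∎

**6. The inverse theorem.** Inequality (5.4) controls the weight of the estimator as well as its error. This allows an iteration of the type used by Berens and Lorentz [5] and, for penalized estimators, by Autin, Le Pennec, Loubes and Rivoirard [2]. Let $\varepsilon_n(f)$ be the smallest median of $\|f-\hat f_n\|_1$.

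PROPOSITION 6.1. *For $0<s<\frac12$ there is $C_s$, depending on $s$ only, such that for all $f$ and $n$,*
$$K_R(f;n^{-1/2})\le C_sn^{-s}\Big(1+\max_{k\le n}k^s\varepsilon_k(f)\Big).$$

Proof. Write $\kappa_n=K_R(f;n^{-1/2})$. Since $\Pr\{\zeta_n>2\}\le2e^{-2}<\frac12$, there is a sample for which both $\zeta_n\le2$ and $\|f-\hat f_n\|_1\le\varepsilon_n(f)$. For this sample, (5.4) and Proposition 3.2, 1°, give $n^{-1/2}S(\hat f_n)\le C_0\kappa_n$ with an absolute $C_0$. Using this spline in (3.1), we get, for every integer $b\ge2$,
$$\kappa_{bn}\le\varepsilon_n(f)+C_0b^{-1/2}\kappa_n.\tag{6.2}$$

Choose $b$ with $C_0b^{s-1/2}\le\frac12$, and put $a_j=b^{js}\kappa_{b^j}$. Then $a_0\le1$ and
$$a_{j+1}\le b^s\,b^{js}\varepsilon_{b^j}(f)+\tfrac12a_j.$$
Hence $a_j\le1+2b^s\max_{k\le b^j}k^s\varepsilon_k(f)$. For $b^j\le n<b^{j+1}$, monotonicity gives $n^s\kappa_n\le b^sa_j$. ∎

THEOREM 6.3. *Let $1\le R\le\infty$ and $0<s<\frac12$. For every density $f$ the following conditions are equivalent:*

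1° $K_R(f;t)=O(t^{2s})$ *as* $t\to0_+$;

2° $\mathbf E\|f-\hat f_n\|_1=O(n^{-s})$ *as* $n\to\infty$;

3° $\|f-\hat f_n\|_1=O(n^{-s})$ *with probability one.*

*If $R=r<\infty$, they are also equivalent to*

4° $\Omega_r(f;t)=O(t^{2s})$ *as* $t\to0_+$.

Proof. By (5.5), 1° implies 2°. By Theorem 4.3 and the Borel–Cantelli lemma, almost surely $\zeta_n\le2\log n$ for all large $n$. So (5.4) shows that 1° implies 3°.

Each of 2° and 3° implies $\varepsilon_n(f)=O(n^{-s})$. For 2° use Markov's inequality; for 3° use that $\sup_nn^s\|f-\hat f_n\|_1$ is almost surely finite. Proposition 6.1 and monotonicity in $t$ then give 1°. The last assertion follows from Theorem 3.6. ∎

**7. The optimal choice of the knots.** We now compare $\hat f_n$ with linear estimators whose knots may be chosen with full knowledge of $f$.

LEMMA 7.1. *Let $\varphi$ be a bounded Borel function with $\mu\{\varphi=0\}\ge\frac12$ and $\mu\{|\varphi|\ge a\}\ge p$, where $a,p>0$. Then*
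$$\mathbf E\Big|\int\varphi\,d(\mu_n-\mu)\Big|\ge ca\min\{p,t\sqrt p\}.$$

Proof. Let $(X_j')$ be an independent copy of the sample. The variables $Y_j=\varphi(X_j)-\varphi(X_j')$ are symmetric, and $p':=\Pr\{|Y_j|\ge a\}\ge p/2$. Let $N$ count the $j\le n$ with $|Y_j|\ge a$. By the triangle inequality and Khintchine's inequality, the left-hand side is at least
$$\frac1{2n}\mathbf E\Big|\sum_{j\le n} Y_j\Big|\ge\frac{ca}n\,\mathbf E\sqrt N.$$
By Hölder's inequality, $\mathbf E\sqrt N\ge(\mathbf EN)^{3/2}(\mathbf EN^2)^{-1/2}\ge np'/\sqrt{1+np'}$. ∎

Let $(\tau_i)_{i\in\mathbb Z}$ be a nonrandom nondecreasing sequence with $\tau_i<\tau_{i+r}$ and $\tau_i\to\pm\infty$ as $i\to\pm\infty$. Let $M_i$ be the B-spline of order $r$ with knots $\tau_i,\dots,\tau_{i+r}$ and integral one. Let $\varphi_i$ be uniformly bounded Borel functions such that $\varphi_i=0$ outside $[\tau_i,\tau_{i+r})$ and $\sum\varphi_i=1$. We call
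$$\tilde f_n=\sum_i\Big(\int\varphi_i\,d\mu_n\Big)M_i\tag{7.2}$$
a *local linear spline estimator* of order $r$. Histograms with unequal bins have this form. So do the estimators of [9, Definition 6.6], for every window.

THEOREM 7.3. *For every finite $r$ with $1\le r\le R$, every density $f$ and every $n$,*
$$\mathbf E\|f-\hat f_n\|_1\le CK_r(f;n^{-1/2})\le C_r\Big(\inf\mathbf E\|f-\tilde f_n\|_1+n^{-1/2}\Big),$$
*where the infimum is over all estimators* (7.2) *of order $r$.*

Proof. The first inequality follows from (5.5). For the second, let $\mathcal E=\mathbf E\|f-\tilde f_n\|_1$, and let $I$ run over the nonempty knot intervals. Clearly $\sum_IE_r(f;I)\le\mathcal E$.

De Boor's stability theorem [10, Chapter 5] states that $\sum|c_i|\le C_r\|\sum c_iM_i\|_1$ for arbitrary knots. Since $\mathbf E\|\tilde f_n-\mathbf E\tilde f_n\|_1\le2\mathcal E$, it follows that
$$\sum_i\mathbf E\Big|\int\varphi_i\,d(\mu_n-\mu)\Big|\le C_r\mathcal E.$$

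Each $I$ lies in exactly $r$ of the intervals $[\tau_i,\tau_{i+r})$. Because $\sum\varphi_i=1$, one of these indices, say $i(I)$, satisfies
$$\mu\{|\varphi_{i(I)}|\ge1/r\}\ge\mu(I)/r.$$
Each index is chosen at most $r$ times. At most $2r$ indices have $\mu([\tau_i,\tau_{i+r}))>\frac12$. So Lemma 7.1 applies to all but at most $2r^2$ of the intervals $I$ of positive mass, and
$$\sum_I\min\{\mu(I),t\sqrt{\mu(I)}\}\le C_r\mathcal E+2r^2t.$$
Now use (3.3). ∎

For bounded orders, a refitted version of the estimator has a risk whose order can be determined at each sample size. Let $R=r<\infty$, and let $\mu_n'$ be the empirical measure of $X_{n+1},\dots,X_{2n}$. For a bounded $L\in\Pi(\hat f_n)$, let $k_L$ be the kernel of the orthogonal projection of $L^2(L)$ onto $\mathcal P_r$. Put
$$\check f_{2n}(x)=\int_Lk_L(x,y)\,d\mu_n'(y),\qquad x\in L,$$
and $\check f_{2n}=0$ on the unbounded intervals. For $r=1$ this is a histogram with bins chosen from the data. In general it need not be a density.

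THEOREM 7.4. *For $R=r<\infty$, every density $f$ and every $n$,*
$$\mathbf E\|f-\check f_{2n}\|_1+n^{-1/2}\sim\Omega_r(f;n^{-1/2})+n^{-1/2},$$
*with constants depending on $r$ only.*

Proof. Let $\mathbf E'$ denote expectation given $X_1,\dots,X_n$. On an unbounded $L$ the error equals $\mu(L)=E_r(f;L)$. On a bounded $L$ the Legendre expansion gives $|k_L|\le r^2/|L|$. Bounding the bias and the standard deviation, we get
$$\mathbf E'\int_L|f-\check f_{2n}|\le(1+r^2)E_r(f;L)+r^2t\sqrt{\mu(L)}.$$
Lemma 3.4 and (5.5) now bound the risk by $C_rK_r(f;t)$.

On the other hand, the error on a bounded $L$ is at least $E_r(f;L)$. It is also at least $|\mu_n'(L)-\mu(L)|$, because $\int_L\check f_{2n}=\mu'_n(L)$. Apply Lemma 7.1 to $\varphi=\mathbf 1_L$; at most one $L$ has mass greater than $\frac12$. By (3.3),
$$K_r(f;t)\le C_r\big(\mathbf E'\|f-\check f_{2n}\|_1+t\big).$$
Theorem 3.6 completes the proof. ∎

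**8. The sharpness of the weight.** We use Assouad's lemma (cf. [19, Chapter 2]) in the following weighted form.

LEMMA 8.1. *Let $f_\omega$, $\omega\in\{-1,1\}^m$, be densities such that*
$$\|f_\omega-f_{\omega'}\|_1\ge\sum_k\beta_k\mathbf 1\{\omega_k\ne\omega_k'\},\qquad\beta_k\ge0.$$
*Suppose that $\int(f_\omega-f_{\omega'})^2/f_{\omega'}\le1/n$ whenever $\omega$ and $\omega'$ differ in one coordinate. Then every estimator based on $n$ observations has mean $L^1$-error at least $c\sum\beta_k$ at some $f_\omega$.*

Proof. Replacing the estimator by a nearest $f_{\hat\omega}$ at most doubles its error. By Pinsker's inequality, the laws of the sample under neighboring $\omega$ are within $2^{-1/2}$ in total variation. So, for uniformly distributed $\omega$, each coordinate of $\hat\omega$ is wrong with probability at least $(1-2^{-1/2})/2$. ∎

LEMMA 8.2. *For each $r\ge2$ there are $\ell\ge cr$ odd polynomials $\psi_1,\dots,\psi_\ell\in\mathcal P_r$ such that, on $[-1,1]$ and for all real $c_k$,*
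$$\sum_k|\psi_k|\le C,\qquad\int_{-1}^1\psi_k^2\le\frac Cr,\qquad\int_{-1}^1\Big|\sum_kc_k\psi_k\Big|\ge\frac cr\sum_k|c_k|.$$

Proof. For $r<22$ take $\ell=1$ and $\psi_1(x)=x$. Otherwise let $m\ge11$ be the largest odd integer with $2m\le r$. With the Chebyshev polynomial $T_m$, put
$$u(x)=\Big(\frac{T_m(x/2)}{mx/2}\Big)^2.$$
This is an even polynomial in $\mathcal P_r$. The identity $|T_m(\sin\theta)|=|\sin m\theta|$ gives
$$0\le u(x)\le\min\{1,4(mx)^{-2}\}\ \text{ for }|x|\le2,\qquad u(x)\ge\tfrac45\ \text{ for }|x|\le1/m.$$

Let $\ell=\lfloor(m-1)/10\rfloor$, $x_k=10k/m$ and $\psi_k(x)=u(x-x_k)-u(x+x_k)$. The first two assertions follow from the upper bound for $u$.

For the third, put $c_{-k}=-c_k$, so that the sum equals $\sum_{0<|k|\le\ell}c_ku(x-x_k)$. The windows $|x-x_j|\le1/m$, for $0<|j|\le\ell$, are disjoint and lie in $[-1,1]$. On the $j$-th window, $u(x-x_k)\le\frac4{81}(j-k)^{-2}$ for $k\ne j$. The integral over all the windows is therefore at least
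$$\frac2m\Big(\frac45-\frac4{81}\cdot\frac{\pi^2}3\Big)\sum_{0<|k|\le\ell}|c_k|\ge\frac1m\sum_{k=1}^{\ell}|c_k|.\qquad∎$$

THEOREM 8.3. *Let $I_1,\dots,I_k$ be disjoint bounded intervals, let $r_i$ be integers with $2\le r_i\le R$, and let $m_i>0$ with $\sum m_i=1$. Let $\mathcal M$ be the set of densities which on each $I_i$ are polynomials of order $r_i$ with mass $m_i$. Then, with absolute constants,*
$$\inf_{f_n}\sup_{f\in\mathcal M}\mathbf E\|f-f_n\|_1\ \sim\ \sup_{f\in\mathcal M}\mathbf E\|f-\hat f_n\|_1\ \sim\ \sum_i\min\Big\{m_i,\sqrt{r_im_i/n}\Big\},$$
*where the infimum is over all estimators based on $n$ observations.*

Proof. The upper bound follows from (5.5) and Proposition 3.2, 3°.

For the lower bound, carry the polynomials of Lemma 8.2, with $r=r_i$, to $I_i$ by an affine change of variable, and call them $\psi_{ij}$. On $I_i$ put
$$f_\omega=\frac{m_i}{|I_i|}\Big(1+a_i\sum_j\omega_{ij}\psi_{ij}\Big),\qquad a_i=c_0\min\Big\{1,\sqrt{\frac{r_i}{nm_i}}\Big\},$$
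and put $f_\omega=0$ elsewhere. For a small absolute $c_0$ the bracket lies in $[\frac12,\frac32]$. The $\psi_{ij}$ have integral zero, so $f_\omega\in\mathcal M$.

Changing one sign $\omega_{ij}$ gives
$$\int(f_\omega-f_{\omega'})^2/f_{\omega'}\le Cm_ia_i^2/r_i\le1/n,$$
again for small $c_0$. Lemma 8.1 applies with $\beta_{ij}=cm_ia_i/r_i$, and there are at least $cr_i$ signs for each $i$. ∎

**9. Asymptotic orders under smoothness and tail conditions.** Let $r\le R$ be a positive integer, and let $0<\alpha\le r$ and $\delta>0$. Denote by $\mathcal D(\Lambda)$ the set of densities satisfying
$$\omega_{r,1}(f;h)\le\Lambda h^\alpha,\qquad\phi_f(y)\le\Lambda y^{-\delta}\qquad\text{for all }h,y>0.$$
Every density satisfying (1.1) belongs to such a class with $r=2$. Constants in this section may depend on $r,\alpha,\delta,\Lambda$. Put
$$\rho_n=\begin{cases}n^{-\alpha\delta/(\alpha+\delta+\alpha\delta)}&\text{if }\delta<1,\\ (n^{-1}\log^2n)^{\alpha/(2\alpha+1)}&\text{if }\delta=1,\\ n^{-\alpha/(2\alpha+1)}&\text{if }\delta>1.\end{cases}$$
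In each case $\rho_n$ is smaller than (1.2) by a power of $n$.

THEOREM 9.1. *We have $\sup_{f\in\mathcal D(\Lambda)}\mathbf E\|f-\hat f_n\|_1=O(\rho_n)$. If $\Lambda$ is large enough, then for large $n$ every estimator has maximal risk at least $c\rho_n$ on $\mathcal D(\Lambda)$.*

Proof. Let $n$ be large, and let $h\le1$ be a power of $2$ with $h^\alpha\sim\rho_n$. Use the intervals $I=[ih,(i+1)h)$, $i\in\mathbb Z$. The Jackson inequality for piecewise polynomials [10, Chapter 7] gives
$$\sum_IE_r(f;I)\le C\omega_{r,1}(f;h)\le C\rho_n.$$

Let $U_0=[-1,1)$ and $U_j=[-2^j,2^j)\setminus[-2^{j-1},2^{j-1})$ for $j\ge1$. The set $U_j$ has mass at most $C2^{-j\delta}$ and consists of at most $2^{j+1}/h$ intervals. Thus
$$\sum_{I\subset U_j}\min\{\mu(I),t\sqrt{\mu(I)}\}\le C\min\big\{2^{-j\delta},\,2^{j(1-\delta)/2}(nh)^{-1/2}\big\}.$$
Let $j_1$ be the largest $j$ with $2^{j(1+\delta)}\le nh$. The sum of the right-hand sides over all $j$ is of order
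$$(nh)^{-1/2}\sum_{j=0}^{j_1}2^{j(1-\delta)/2}\sim\rho_n.\tag{9.2}$$
Indeed, in the three cases the left-hand side of (9.2) is of order $(nh)^{-\delta/(1+\delta)}$, $(nh)^{-1/2}\log n$ and $(nh)^{-1/2}$, respectively. The upper bound follows from (3.3) and (5.5).

For the lower bound, let $f_0$ be the density proportional to $(1+x^2)^{-(1+\delta)/2}$. Fix a nonzero $\psi\in C_c^\infty(0,1)$ with integral zero. On each interval $[ih,(i+1)h)\subset U_j$ with $j\le j_1$, add to $f_0$ the function
$$\pm c_0\big(2^{j(1+\delta)}nh\big)^{-1/2}\psi(x/h-i).$$
On $U_j$ we have $f_0\sim2^{-j(1+\delta)}$. So, for small $c_0$, the resulting densities lie between $f_0/2$ and $2f_0$, and they satisfy the condition on neighbors in Lemma 8.1.

By (9.2), the total perturbation $v$ has $\|v\|_1\sim h^\alpha$ and $\|v^{(r)}\|_1\le Ch^{\alpha-r}$. Hence
$$\omega_{r,1}(v;z)\le Ch^\alpha\min\{1,(z/h)^r\}\le Cz^\alpha.$$
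Also $\omega_{r,1}(f_0;z)\le C\min\{1,z^r\}\le Cz^\alpha$. All these densities therefore belong to $\mathcal D(\Lambda)$ for large $\Lambda$. The perturbations have disjoint supports, so Lemma 8.1 gives the bound $c\rho_n$. ∎

The next statement shows that this gain is lost if, as in (1.4), the weight is replaced by the square root of the dimension.

PROPOSITION 9.3. *If $\Lambda$ is large enough, then*
$$\sup_{f\in\mathcal D(\Lambda)}\ \inf_g\Big\{\|f-g\|_1+\sqrt{d(g)/n}\Big\}\ge c\,n^{-\alpha\delta/(\alpha+\delta+2\alpha\delta)},$$
*where $g$ runs over the spline densities.*

Proof. Let $y=n^{\alpha/(\alpha+\delta+2\alpha\delta)}$, $h=y^{-\delta/\alpha}$ and $m=\lceil y/h\rceil$. Fix a density $\chi\in C_c^\infty(0,1)$, and put
$$f(x)=(1-y^{-\delta})\chi(x)+\frac{y^{-\delta}}{mh}\sum_{i=0}^{m-1}\chi\Big(\frac{x-y}h-i\Big).$$
The $m$ bumps lie in $[y,3y]$ and have total mass $y^{-\delta}=h^\alpha$. As in the previous proof, $f\in\mathcal D(\Lambda)$ for large $\Lambda$.

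Let $a$ be half the height of a bump. The knots of $g$ and its crossings of the level $a$ number at most $4d(g)$. If $d(g)\le m/8$, then $g-a$ does not change sign on at least $m/2$ of the bump intervals. Each of these contributes at least $cy^{-\delta}/m$ to $\|f-g\|_1$. So the infimum is at least $c\min\{y^{-\delta},\sqrt{m/n}\}$, and both terms have the stated order. ∎

EXAMPLES. Let $R=\infty$. Suppose that countably many disjoint bounded intervals $I$ carry all the mass. Suppose also that $f|_I$ extends analytically to the open disc of radius $|I|$ about the midpoint of $I$, with modulus at most $b_I$, and that $\sum_I\sqrt{b_I|I|}<\infty$. The Taylor expansion gives $E_r(f;I)\le2^{1-r}b_I|I|$. Taking all $r_I=\lceil\log_2n\rceil$ in Proposition 3.2, 3°, we obtain
$$\mathbf E\|f-\hat f_n\|_1=O\big(\sqrt{(\log n)/n}\big).\tag{9.4}$$

(1) With the intervals $[j,j+1)$, (9.4) applies to the Gaussian and exponential laws. The orders given for them in [9] are $n^{-2/5+\varepsilon}$ and $n^{-1/3+\varepsilon}$.

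(2) With the intervals $[2^{-j-1},2^{-j})$, $j\ge1$, and their reflections about $\frac12$, (9.4) applies to the arcsine law. The order given in [9] is $n^{-1/4}$.

(3) With the intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, and their reflections about $0$, (9.4) applies to the Cauchy law.

**10. Comments.** The inverse theorem returns a condition on $K_R$ in place of (1.1). This is unavoidable, since the examples show that densities with singularities or heavy tails can be estimated at almost the order $n^{-1/2}$. No inverse statement is claimed for $s=\frac12$.

If a smooth estimator is wanted, $\hat f_n$ can be convolved with a B-spline density of any order, so narrow that the change in $L^1$ is at most $1/n$. This affects neither (1.3) nor Theorem 6.3.

The numerical constants are large and have not been optimized. The methods of [1] and [17] come with fast algorithms, and the factor of $\|f-g\|_1$ in [17] is close to $2$. We obtain neither of these features for (5.3).
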